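# Counting to Two: A Sharp Threshold for Tree Search with Frozen Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can express one reasoning strategy in many ways, so its search tree can be far larger than the *merged tree* of distinct strategies. Zhang et al. (2026) propose to counter this fragmentation by changing only the exploration count. Their theory is told which branches are equivalent, whereas their inference procedure has only a frozen pseudo-count for each branch. We determine how much such counts can achieve in the worst case. We consider merged trees with $n$ nodes, bounded branching and deterministic rewards, and algorithms that see counts and rewards but not text. At every branch, inverse counts must be calibrated, on average over wordings and on a known scale, to within an interval of ratio $\kappa$. The threshold is $\kappa=2$. For every fixed $\kappa<2$, polynomially many samples suffice to visit every strategy and to reconstruct the tree up to merging equivalent siblings, whatever its depth. For $\kappa\ge2$, finding a best answer takes $\kappa^{\Theta(\sqrt n)}$ samples. Both bounds are in units of the maximum inverse count. As $\kappa\uparrow2$, the optimal polynomial exponent is $\Theta(L/\log L)$, where $L=\log(16/(2-\kappa))$.

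## 1 Introduction

Monte Carlo tree search allocates simulations according to values and visit counts (Kocsis and Szepesvári, 2006). When the actions are passages written by a language model, many of them restate the same idea, and each restatement opens a separate subtree. Zhang et al. (2026) call the resulting split of the visit counts *count fragmentation*. Their method, LPC-MCTS, leaves the duplicates in the tree and gives each branch a learned pseudo-count. This raises a basic question: *can counting replace merging?*

Their analysis leaves this question open. It shows that shared counts reduce asymptotic regret by a factor $m$ when each suboptimal action has $m$ copies. However, the shared-count algorithm is given the equivalence classes, so it could simply merge them. The tree is also held fixed as the budget grows, so the cost of depth is largely hidden in a remainder term. In their inference experiments, by contrast, the estimator is frozen. It reports how familiar a branch is, but not which other branches it duplicates.

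There is reason to doubt that this is enough. The usual way to undo duplication is to weight each step by its inverse frequency and multiply the weights along the path. An error of ten percent per step then becomes a factor $1.1^D$ at depth $D$.

We show that this compounding can be avoided exactly when the counts can tell one strategy from two. We measure their accuracy by a distortion $\kappa\ge1$, the ratio between the upper and lower calibration bounds. If $\kappa<2$, the counts reveal whether a set of sibling strategies has no member, one member, or several. When there is one, all of its sampled branches are paraphrases, and the search can keep just one of them. The error is rounded away and is not passed down the path. When there are several, and each has a large subtree, the merged tree is large enough to pay for the extra work.

Our results are worst-case bounds for merged trees with bounded branching and deterministic rewards, under the calibration condition (1) below. They are stated in units of the maximum inverse count.

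- **Counts can recover the grouping.** For fixed $\kappa<2$, our *count sieve* visits all $n$ nodes of the merged tree with polynomially many samples. It also reconstructs the tree up to merging equivalent siblings.
- **The threshold is sharp.** For $\kappa\ge2$, the best algorithm that does not read the text needs $\kappa^{\Theta(\sqrt n)}$ samples.
- **The transition is determined.** For all $\kappa$, we give upper and lower bounds that match up to a constant factor in the exponent, including when $2-\kappa$ shrinks with $n$.

## 2 Preliminaries

### 2.1 Branches and the merged tree

The *merged tree* $\mathcal S$ is an unknown rooted tree with at most $n$ nodes. Each node has at most $K$ children, where $K\ge3$, and the children represent distinct strategies. We write $\mathcal S_v$ for the subtree at $v$. Each node has a label, which says whether it is a leaf and, if so, gives its reward.

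A *branch* $x$ is a textual realization of a node $[x]\in\mathcal S$. Search starts with a branch $x_0$ of the root. A *sample* at a previously obtained non-leaf branch $x$ is an independent draw $y\sim\pi(\cdot\mid x)$, where $[y]$ is a child of $[x]$. A node is *visited* once one of its branches has been obtained.

A node may have infinitely many branches. Two branches of the same node may also choose among its children with different probabilities.

The *type* of a node is defined recursively by
$$\tau(v)=\bigl(\text{label of }v,\ \{\tau(c):c\text{ is a child of }v\}\bigr).$$
The type of the root describes $\mathcal S$ with siblings of equal type merged. If all siblings have different types, it determines $\mathcal S$ up to isomorphism.

### 2.2 Frozen pseudo-counts

Each sampled branch has a fixed *score* $u(y)\in[0,U]$. This is a normalized inverse pseudo-count, like the output of a Coin-Flipping Network (Lobel et al., 2023). An exact score is the reciprocal of the probability that the parent branch produces the strategy $[y]$. We say that the scores have *distortion* $\kappa$ if
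$$1\ \le\ w_x(c):=\mathbb E_{y\sim\pi(\cdot\mid x)}\bigl[u(y)\mathbf 1\{[y]=c\}\bigr]\ \le\ \kappa \tag{1}$$
for every branch $x$ and every child $c$ of $[x]$. We call $w_x(c)$ the *weight* of $c$.

Condition (1) constrains only averages over wordings, so individual scores may be very noisy. A two-sided multiplicative error of $\gamma$ gives $\kappa=\gamma^2$ after rescaling.

A *count-only* algorithm sees the score and label of each sample, and may sample again at any branch it has obtained. It sees neither the text nor the node $[y]$. It is otherwise unrestricted.

Let $Q(n,\kappa,U)$ be the least sample budget with which some count-only algorithm, on every instance, visits a leaf of maximum reward with probability at least $1/2$. The algorithm may know $n,\kappa,U$ and $K$.

By (1), every child has probability at least $1/U$. An algorithm that recognizes equivalent branches can therefore visit all of $\mathcal S$ with $O(Un\log n)$ samples. At the other extreme, the constant score $u\equiv U$ carries no information and has distortion $U$.

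Logarithms are natural. For $1\le\kappa<2$, put
$$\eta=2-\kappa,\qquad L=\log(16/\eta),\qquad \alpha=L/\log L .$$

## 3 Methodology

Assume $\kappa<2$ in this section. The count sieve uses the parameters
$$R=\lceil\sqrt L\rceil\ge2,\qquad \lambda=5R^2\log K,\qquad s=\lceil48\lambda/\eta^2\rceil,\qquad \Lambda=8(2\lambda)^RR^2s^2 .$$

### 3.1 Telling one strategy from several

The primitive $\mathrm{Draw}(x,\rho)$ takes a $\mathrm{Poisson}(\rho U)$ number of samples at $x$ and keeps each sample $y$ with probability $u(y)/U$. At a leaf it returns nothing. We call $\rho$ its *intensity*. By Poisson thinning, the numbers of kept branches of the children $c$ are independent Poisson variables with means $\rho\,w_x(c)$.

Now take any property of nodes. If at most one child has it, the expected number of kept branches with the property is at most $(2-\eta)\rho$. If at least two children have it, that number is at least $2\rho$. The sieve repeatedly distinguishes these two cases.

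### 3.2 Large subtrees

We need a notion of largeness that depends only on $\mathcal S$ and can be decided by such comparisons.

Every node is *$0$-large*. For $k\ge1$, let $\ell_k(v)$ be the least $j\in\{0,\dots,k-1\}$ such that $v$ has at most one $j$-large child. If there is no such $j$, put $\ell_k(v)=k$.

If $\ell_k(v)<k$, the only *$k$-successor* of $v$ is its $\ell_k(v)$-large child, when there is one. If $\ell_k(v)=k$, every child of $v$ is a $k$-successor.

A *$k$-path* is a sequence $v_1,\dots,v_t$ in which each node after the first is a $k$-successor of the previous one. Its *charge* is $\sum_iR^{\ell_k(v_i)}$. A node is *$k$-large* if it starts a $k$-path of charge at least $R^{k+1}$. Lemma A.1 shows that its subtree then has at least $R^k$ nodes.

### 3.3 The count sieve

The procedure $\mathrm{Test}_k(x)$ aims to return LARGE if $[x]$ is $k$-large, and $\tau([x])$ otherwise. $\mathrm{Test}_0$ always returns LARGE. For $k\ge1$, we set $\mathrm{Test}_k(x)=\mathrm{Walk}_k(x,0)$. All calls use fresh randomness.

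**Procedure $\mathrm{Walk}_k(x,a)$.**

1. For $j=0,\dots,k-1$, run *round $j$*, with $m=k-j$:
   - Let $Y=\mathrm{Draw}(x,ms)$.
   - For each $y\in Y$, call $\mathrm{Test}_j(y)$ a total of $ms$ times. The *verdict* on $y$ is the answer of more than half of these calls, or LARGE if there is no such answer.
   - If fewer than $(2-\eta/2)ms$ verdicts are LARGE, set $\ell=j$ and go to step 2.

   If no round ends the loop, set $\ell=k$.
2. Put $a'=a+R^\ell$. If $a'\ge R^{k+1}$, return LARGE.
3. If $\ell<k$, let $F$ be the set of types among the verdicts of round $\ell$. Let $Z$ consist of one branch of that round with verdict LARGE, or be empty if there is none. If $\ell=k$, *fork*: put $F=\varnothing$ and $Z=\mathrm{Draw}(x,\lambda)$.
4. Call $\mathrm{Walk}_k(y,a')$ for each $y\in Z$. If any of these calls returns LARGE, return LARGE. Otherwise add their answers to $F$ and return $(\text{label of }[x],F)$.

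**Unknown tree size.** The sieve runs stages $k=1,2,\dots$. Stage $k$ makes $N_k=\lceil32\log(2^{k+1}/\delta)\rceil$ calls to $\mathrm{Test}_k(x_0)$. A call that would exceed $8U(R\Lambda)^k$ samples is cut off and counted as LARGE. When more than half of the calls in a stage return the same type, the sieve outputs it and stops.

## 4 How Count Accuracy Determines the Cost of Search

We first show that accurate counts suffice to recover the merged tree.

**Theorem 1 (Counts recover the merged tree).** *Suppose that (1) holds with $\kappa<2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the count sieve visits every node of $\mathcal S$, outputs the type of the root, and stops within*
$$U\,(2/\eta)^{C}\,n^{C\alpha}\log(2/\delta)$$
*samples. Here $C=O(1+\log\log K)$ depends only on $K$. The sieve does not need to know $n$.*

The bound has no separate dependence on the depth or on the number of wordings. Running the sieve from two branches decides whether they have the same type. It therefore supplies a grouping of the kind that the theorems of Zhang et al. (2026) take as given. The proof is in Appendix A.

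Neither the condition $\kappa<2$ nor the order of the exponent can be improved.

**Theorem 2 (Complexity of count-only search).** *Fix $K\ge3$. For all $n\ge27$, $\kappa\ge1$ and $U\ge\max\{3,\kappa\}$,*
$$\log\frac{Q(n,\kappa,U)}{U}=\begin{cases}\Theta\bigl(\min\{\alpha\log n,\ \sqrt n\}\bigr),&1\le\kappa<2,\\[2pt] \Theta\bigl(\sqrt n\,\log\kappa\bigr),&\kappa\ge2,\end{cases}$$
*with constants that depend only on $K$.*

The upper bounds are completed in Appendix B and the lower bounds are proved in Appendix C.

At $\kappa=2$, two strategies of weight $1$ look exactly like one strategy of weight $2$. A sequence of real decisions can then be disguised as a sequence of rephrasings. Just below $2$, detecting the disguise costs $\Omega(1/\eta)$ samples in a tree of only $O(L^2)$ nodes. Nesting this construction multiplies both costs and sizes, which gives the exponent $L/\log L$.

**Extension to value-guided search.** With a value function, only the promising part of the merged tree matters.

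**Corollary 3.** *Suppose that (1) holds with $\kappa<2$. Suppose also that each label contains a value $f(v)$ that is nonincreasing along downward paths and equals the reward at leaves. Let $f^*$ be the best reward and $n_*=|\{v:f(v)\ge f^*\}|$. Then a count-only algorithm that knows neither $f^*$ nor $n_*$ returns a best leaf, with probability at least $1-\delta$, within $U(2/\eta)^{C'}n_*^{C'\alpha}\log(2/\delta)$ samples. Here $C'$ depends only on $K$.*

The nodes counted by $n_*$ are those that best-first search with perfect merging may expand.

**Comparing siblings is not enough.** LPC-MCTS selects the child $y$ that maximizes
$$\widehat V(y)+c_0\sqrt{\log(M+1)/\widehat C(y)}, \tag{2}$$
where $\widehat V$ is the backed-up value, $\widehat C$ is the pseudo-count, and $M$ is the sum of $\widehat C$ over the expanded siblings. This rule can discard the information that the sieve relies on.

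**Proposition 4.** *For every $n\ge4$ there is an instance with at most $n$ nodes and exact scores, with $\kappa=1$ and $U=2$, that has the following property. Any count-only algorithm that uses the scores only through (2), with frozen counts $\widehat C\propto1/u$, needs at least $2^{\lfloor\sqrt n\rfloor-2}$ samples to find the best leaf with probability $1/2$.*

Both statements are proved in Appendix D.

## 5 Related Work

**Duplicates in language-model search.** Zhang et al. (2026) is the closest work. The notion of count fragmentation and the use of frozen pseudo-counts in tree search come from that paper. Wang et al. (2025) merge branches by clustering their embeddings. Astorga et al. (2026) analyze the local gain from removing recognized duplicates. We study algorithms that have no direct way to compare two branches.

**Search by random descent.** Multiplying inverse probabilities along a path goes back to Knuth (1975). The walk of Sinclair and Jerrum (1989), adapted to language models by Rohatgi et al. (2025), tolerates constant-factor errors in a quantity attached to a whole prefix. With exact scores, such a walk already gives polynomial-time search, and we do not claim that case as new. Our errors occur at each step, so the induced prefix error can be exponential in the depth.

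Aldous and Vazirani (1994) search a tree by sampling and cloning. Their cost is polynomial in the depth and in an imbalance parameter, which can be exponentially large even for small trees. Boczkowski et al. (2018) obtain noise thresholds for search with faulty advice, in trees whose nodes can be identified. Comb-shaped trees are familiar hard instances for UCT (Coquelin and Munos, 2007).

**Testing and tree rank.** Larsen and Skou (1991) test the equivalence of processes by copying states and repeating random transitions. Our access model is of this kind, and our types are ordinary bisimulation classes. The definition of largeness adapts the Horton–Strahler order (Strahler, 1957), known in learning theory as decision-tree rank (Ehrenfeucht and Haussler, 1989). That order also asks only whether a maximum is attained once or at least twice. We add charges at several scales to obtain a polynomial bound with the right exponent. Corollary 3 uses the iterative deepening of Korf (1985). We know of no earlier form of Theorem 1 or Theorem 2.

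## 6 Conclusion

In our model, frozen counts can replace merging at polynomial cost exactly when they can tell one strategy from two. Exploiting this requires the absolute scale of the counts, which a comparison among siblings can lose.

The results are worst-case, so they do not conflict with the empirical gains of LPC-MCTS. We have not run experiments, and the constant in the sieve's exponent is large. We assume exact labels and calibration at every branch, and we do not show that a trained estimator is calibrated. Condition (1) gives such estimators a concrete target.

## References

- D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
- N. Astorga, N. Seedat and M. van der Schaar. Optimization-like reasoning in LLMs over expanding search spaces. arXiv:2606.05464, 2026.
- L. Boczkowski, U. Feige, A. Korman and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403. Preliminary version in *ESA*, 2018.
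- P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation* 82, 1989.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
- D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation* 29, 1975.
- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence* 27, 1985.
- K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Information and Computation* 94, 1991.
- S. Lobel, A. Bagaria and G. Konidaris. Flipping coins to estimate pseudocounts for exploration in reinforcement learning. *ICML*, 2023.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
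- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82, 1989.
- A. N. Strahler. Quantitative analysis of watershed geomorphology. *Trans. Amer. Geophys. Union* 38, 1957.
- A. Wang et al. Don't get lost in the trees: Streamlining LLM reasoning by overcoming tree search exploration pitfalls. *ACL*, 2025.
- X. Zhang, Z. Zhou, Z. Hu, Y. Feng, H. Hao, Y. Qi and C. Qu. MCTS is counting the wrong thing: Learning exploration counts for LLM reasoning. arXiv:2611.22301, 2026.

## Appendix A. Proof that counts recover the merged tree

### A.1 Setup

We use Hoeffding's inequality and the standard tail bounds for $N\sim\mathrm{Poisson}(\mu)$:
$$\Pr(N\ge\mu+t)\le e^{-t^2/(2(\mu+t))},\qquad \Pr(N\le\mu-t)\le e^{-t^2/(2\mu)}.$$

Put $A=(2\lambda)^R$ and $B=(2\lambda K)^R$. Since $R\ge2$ and $K\ge3$,
$$\log(2\lambda K)\le3+R+2\log K\le3.5R\log K,\qquad \log(8K)\le R^2\log K .$$
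Hence
$$8KB\le e^{\lambda}. \tag{3}$$

**Lemma A.1.** *If $v$ is $k$-large, then $|\mathcal S_v|\ge R^k$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, take a $k$-path from $v$ with charge at least $R^{k+1}$, and write $\ell_i=\ell_k(v_i)$.

If $\ell_i=0$, assign to $v_i$ the set $\{v_i\}$. If $\ell_i\ge1$, then $v_i$ has at least two $(\ell_i-1)$-large children. At least one is off the path, and we assign its subtree to $v_i$.

The assigned sets are disjoint. By induction, the $i$th has at least $R^{\ell_i-1}$ nodes. Their total size is therefore at least $R^k$. ∎

Consider the calls to $\mathrm{Walk}_k$ within one execution of $\mathrm{Test}_k(x)$. They split into *chains*. A chain begins with the initial call or with a call created by a fork, and continues through the case $\ell<k$ of step 3. Each chain makes at most one fork.

**Lemma A.2.** *The following hold whether or not the verdicts are correct.*

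1. *A chain runs round $j$ at most $R^{k-j+1}$ times.*
2. *The expected number of chains is at most $B$.*
3. *For each $z\in\mathcal S_{[x]}$, the expected number of chains that begin on the path from $[x]$ to $z$ is at most $A$.*

*Proof.* A call that runs round $j$ has $\ell\ge j$, so it increases $a$ by at least $R^j$. The chain continues only while $a<R^{k+1}$. This proves the first claim.

A fork increases $a$ by $R^k$, so a chain descends from at most $R-1$ forks. A fork creates at most $2\lambda K$ chains in expectation. Of these, at most $2\lambda$ in expectation begin on the given path, and none do unless the parent chain began on it. Summing over generations gives $\sum_{g<R}(2\lambda K)^g\le B$ and $\sum_{g<R}(2\lambda)^g\le A$. ∎

### A.2 Correctness of the tests

A call to $\mathrm{Test}_k(x)$ *succeeds* in either of two cases:

- $[x]$ is $k$-large and the call returns LARGE.
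- $[x]$ is not $k$-large, and the call returns $\tau([x])$ after visiting all of $\mathcal S_{[x]}$.

**Lemma A.3.** *For every $k$ and every branch $x$, $\mathrm{Test}_k(x)$ succeeds with probability at least $3/4$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

**Each round is reliable.** Consider round $j$ at a branch $x'$, with $m=k-j$ and $\rho=ms$. Condition on everything before it. Call the round *bad* if one of the following happens.

(a) Some child of $[x']$ has no branch in $Y$. This has probability at most $Ke^{-\rho}$.

(b) The number $N$ of branches in $Y$ whose node is $j$-large falls on the wrong side of $(2-\eta/2)\rho$. The variable $N$ is Poisson. Its mean is at most $(2-\eta)\rho$ if at most one child is $j$-large, and at least $2\rho$ otherwise. In both cases the probability is at most $e^{-\eta^2\rho/16}$.

(c) For some $y\in Y$, at most half of the calls to $\mathrm{Test}_j(y)$ succeed. By induction and Hoeffding's inequality, this has probability at most $\mathbb E|Y|\,e^{-\rho/8}\le2K\rho e^{-\rho/8}\le12Ke^{-\rho/16}$.

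The round is therefore bad with probability at most $14Ke^{-\eta^2\rho/16}\le14Ke^{-3m\lambda}$.

**All rounds and forks are reliable together.** By Lemma A.2, inequality (3) and $R^{m+1}\le e^{m\lambda}$, the expected number of bad rounds among the calls to $\mathrm{Walk}_k$ is at most
$$\sum_{m\ge1}BR^{m+1}\cdot14Ke^{-3m\lambda}\le2\sum_{m\ge1}e^{-m\lambda}\le\frac18 .$$

Call a fork bad if its draw misses a child. The expected number of bad forks is at most $BKe^{-\lambda}\le1/8$. So with probability at least $3/4$, no round or fork is bad.

**A reliable execution is correct.** On this event, we claim that each call $\mathrm{Walk}_k(x',a)$ behaves as follows. It returns LARGE if some $k$-path from $[x']$ has charge at least $R^{k+1}-a$. Otherwise it visits all of $\mathcal S_{[x']}$ and returns $\tau([x'])$.

We prove the claim by induction on the height of $[x']$. Since (b) and (c) do not occur, all verdicts are correct and $\ell=\ell_k([x'])$. Step 2 therefore handles the one-node path correctly.

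If the call continues, the nodes of the branches in $Z$ are exactly the $k$-successors of $[x']$, because no draw misses a child. Any other child is not $\ell$-large and has a branch in round $\ell$. A successful test on that branch has visited its subtree, and its type is in $F$. The set $F$ contains nothing else. Applying the induction hypothesis to the calls in step 4 proves the claim.

Taking $x'=x$ and $a=0$ proves the lemma. ∎

### A.3 Sample cost

**Lemma A.4.** *$\mathrm{Test}_k(x)$ takes at most $Un\Lambda^k$ samples in expectation.*

*Proof.* We bound the work done at a single node of $\mathcal S$. Consider the total intensity of all draws made at branches of a node $z$ during $\mathrm{Test}_k(x)$, including those in nested tests. Let $I_k$ be the supremum of its expectation over $x$ and $z$. A draw of intensity $\rho$ costs at most $\rho U$ samples in expectation, so it suffices to prove $I_k\le\Lambda^k$. Clearly $I_0=0$.

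Only chains that begin on the path from $[x]$ to $z$ contribute. The fork of such a chain contributes at most $\lambda$. A round with $m=k-j$ contributes at most $ms$ through its own draw.

At most one child of the current node has $z$ in its subtree. The round draws at most $2ms$ branches of that child in expectation, and tests each of them $ms$ times. Lemma A.2 now gives
$$I_k\le A\Bigl[\lambda+\sum_{m=1}^kR^{m+1}\bigl(ms+2m^2s^2I_{k-m}\bigr)\Bigr].$$
Assume $I_j\le\Lambda^j$ for $j<k$. Using $\lambda\le s$, $4m^2\le4^m$ and $\Lambda=8AR^2s^2$, we obtain
$$I_k\le A\sum_{m=1}^k4m^2s^2R^{m+1}\Lambda^{k-m}\le\Lambda^k\sum_{m\ge1}\Bigl(\frac{4AR^2s^2}{\Lambda}\Bigr)^m=\Lambda^k .\qquad∎$$

### A.4 Proof of Theorem 1

Say that a call is *misleading* if it returns a type without succeeding. By Lemma A.3 this has probability at most $1/4$, with or without the cutoff. By Hoeffding's inequality, the probability that some stage has a majority of misleading calls is at most $\sum_ke^{-N_k/8}\le\delta/2$. Outside this event, any output of the sieve is also the answer of a successful call. It is then correct, and all of $\mathcal S$ has been visited.

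Let $k_*=\lfloor\log n/\log R\rfloor+1$, so that $n<R^{k_*}$. By Lemma A.1, the root is not $k_*$-large. By Lemma A.4 and Markov's inequality, a call in stage $k_*$ is cut off with probability at most $1/8$. It therefore returns the correct type with probability at least $5/8$. The sieve goes past this stage with probability at most $e^{-N_{k_*}/32}\le\delta/2$.

The first $k_*$ stages use $O\bigl(U(R\Lambda)^{k_*}k_*\log(2/\delta)\bigr)$ samples. Our parameters satisfy
$$\log(R\Lambda)=O\bigl(L+R\log(2\lambda)\bigr)=O\bigl(L(1+\log\log K)\bigr),\qquad \log R\ge\tfrac12\log L .$$
Since $(R\Lambda)^{k_*}\le R\Lambda\cdot n^{\log(R\Lambda)/\log R}$, the stated bound follows. ∎

## Appendix B. Upper bounds for arbitrary distortion

**Lemma B.1.** *For $\kappa\ge2$, we have $Q(n,\kappa,U)\le U\kappa^{O(\sqrt n)}$.*

*Proof.* Let $h=\lceil\sqrt n\rceil$. Call a node *tall* if it has a descendant at distance $h$.

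**Probes.** A *probe* of $x$ starts from $x$ and grows $h$ generations, applying $\mathrm{Draw}(\cdot,2)$ to every branch of the current generation. It *passes* if generation $h$ is nonempty. A node at distance $i$ receives at most $(2\kappa)^i$ kept branches in expectation. A probe therefore costs at most $2Un(2\kappa)^h$ samples in expectation.

A probe reaches any given descendant within distance $h$ with probability at least $1/2$. Indeed, by induction on the distance, the number of first-generation branches that lead to it is Poisson with mean at least $2\cdot\frac12$, and $1-e^{-1}\ge\frac12$. So a branch of a tall node passes with probability at least $1/2$. Other branches never pass.

**Descents.** A *descent* starts at $x_0$ and repeats the following step. Probe the current branch $x$. Then probe every member of $\mathrm{Draw}(x,\rho)$, where $\rho=2\log(2n)$. Move to a uniformly random member that passes, and stop if there is none. A descent has at most $n$ steps, so its expected cost is $U\kappa^{O(\sqrt n)}$.

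Let $v_0,\dots,v_t$ be the path from the root to a best leaf. Let $v_i$ be its last tall node, with $i=0$ if there is none. Then $t-i\le h$. For $j<i$, let $d_j$ be the number of tall children of $v_j$ other than $v_{j+1}$. The subtrees of these children are disjoint and each has more than $h$ nodes, so $\sum_jd_j\le h$.

At any branch of $v_j$, the numbers of passing branches of the different children are independent Poisson variables. The mean is at least $\rho/2$ for $v_{j+1}$, and at most $\kappa\rho$ for each other tall child. The descent therefore moves to $v_{j+1}$ with probability at least
$$\frac{1-e^{-\rho/2}}{1+2\kappa d_j}\ge\Bigl(1-\frac1{2n}\Bigr)(1+2\kappa)^{-d_j}.$$

Once the descent is at $v_i$, a fresh probe reaches $v_t$ with probability at least $1/2$. One descent thus succeeds with probability at least $\frac14(1+2\kappa)^{-h}$.

Run $\lceil8(1+2\kappa)^h\rceil$ descents, and stop if the cost reaches four times the bound on its expectation. The failure probability is at most $e^{-2}+\frac14<\frac12$. ∎

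**Proof of the upper bounds in Theorem 2.** Lemma B.1 covers $\kappa\ge2$. For $\kappa<2$, it gives $\log(Q/U)=O(\sqrt n)$, because (1) also holds with distortion $2$. Theorem 1 gives $\log(Q/U)=O(L+\alpha\log n)$.

If $n\ge L$, then $L\le\alpha\log n$, so both required bounds hold. If $n<L$, then $\sqrt n\le\sqrt L\le\alpha$, so the minimum in Theorem 2 equals $\sqrt n$. ∎

## Appendix C. Lower bounds for all count-only algorithms

A *gadget* is an instance whose transition probabilities and scores depend only on nodes. All of its internal nodes have the same label. One non-root leaf, the *exit*, has reward $1$, and all other leaves have reward $0$.

For an algorithm, let $T$ be the number of samples it takes until it stops or first visits the exit. A gadget has *hardness* $H$ if every count-only algorithm, even one that knows the gadget, satisfies
$$\Pr(\text{the exit is visited})\le\mathbb E[T]/H .$$
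An admissible gadget of hardness $H$ shows that $Q\ge H/2$.

### C.1 Hardness multiplies under nesting

Let $O$ and $G$ be gadgets. To form $O\circ G$, replace each non-root node $v$ of $O$ by a copy of $G$. The edge into $v$ now enters the root of this copy, with the same probability and score. The exit of the copy takes over the label and the outgoing edges of $v$.

The gadget $O\circ G$ has at most $|O|\,|G|$ nodes. Each of its weights, scores and degrees already occurs in $O$ or $G$.

**Lemma C.1.** *Suppose that all scores in $O$ are equal. If $O$ and $G$ have hardness $H_O$ and $H_G$, then $O\circ G$ has hardness $H_OH_G$.*

*Proof.* Fix an algorithm on $O\circ G$, stopped when it visits the exit. Call a sample an *entrance* if it crosses an edge of $O$. An entrance is *opened* when the algorithm first obtains, below it, a branch of the exit of its copy of $G$. Let $J$ be the number of opened entrances.

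**Opening entrances is costly.** Let $T_i$ count the samples taken inside the copy below the $i$th entrance, up to its opening. An algorithm for $G$ can simulate the whole experiment privately, using real samples from $G$ only for these $T_i$ samples. Hence the $i$th entrance is opened with probability at most $\mathbb E[T_i]/H_G$. Since $\sum_iT_i\le T$, we obtain $\mathbb E[J]\le\mathbb E[T]/H_G$.

**Many entrances must be opened.** All entrances have the same score and label, and lead into identical copies of $G$. Until an entrance is opened, nothing observed depends on which edge of $O$ it crossed. That random choice can therefore be deferred until the opening.

So an algorithm for $O$ can simulate the copies of $G$ privately and take one real sample at each opening. It takes $J$ samples, and it visits the exit whenever the original algorithm does. That event thus has probability at most $\mathbb E[J]/H_O\le\mathbb E[T]/(H_OH_G)$. ∎

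### C.2 Decisions disguised as rephrasings

The *comb* with parameters $(d,p,\theta,\varepsilon)$ has *spine* nodes, *decoy* nodes and *dead* leaves. Its root is a spine node, and all of its scores are equal. At depths less than $d$, the children and their probabilities are as follows. Children of probability zero are omitted.

| Parent | Spine child | Decoy child | Dead leaf |
|---|---|---|---|
| Spine | $p\theta$ | $p(1-\theta)$ | $1-p$ |
| Decoy | $0$ | $p-\varepsilon$ | $1-p+\varepsilon$ |

All nodes at depth $d$ are leaves, and the spine node at that depth is the exit. Depth $i$ contains at most $2i+1$ nodes, so the comb has at most $(d+1)^2$ nodes.

**Lemma C.2.** *The comb has hardness $1/(\varepsilon+\theta^d)$.*

*Proof.* Generate the $i$th sample from two independent variables. The first, $\xi_i$, equals *live*, *flag* or *dead* with probabilities $p-\varepsilon$, $\varepsilon$ and $1-p$. The second is a bit $\beta_i$ with mean $\theta$.

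At a spine node, *dead* gives the dead leaf. Otherwise the sample is the spine child if $\beta_i=1$ and the decoy child if $\beta_i=0$. At a decoy node, *live* gives the decoy child, and the other two values give the dead leaf. This reproduces the table.

Halt the algorithm at the first flag or the first visit to the exit. Let $E_i$ be the event that it takes an $i$th sample. This event is independent of $\xi_i$, so the probability of halting at step $i$ with a flag is $\varepsilon\Pr(E_i)$.

Now condition on the algorithm's random seed and on all the $\xi_j$. Until it halts, its observations do not depend on the bits. It therefore follows a fixed sequence of samples. A live sample at depth $d$ is the exit exactly when the $d$ bits along its path all equal $1$. This event is increasing in the bits and has probability $\theta^d$.

Under the same conditioning, $E_i$ is either empty or is the event that no earlier live sample at depth $d$ has all its bits equal to $1$. It is thus decreasing in the bits. Harris's inequality (1960) states that, for independent bits, an increasing event and a decreasing event are nonpositively correlated. After averaging over the conditioning, the probability of halting at the exit at step $i$ without a flag is at most $\theta^d\Pr(E_i)$.

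The original algorithm can visit the exit only if one of these two kinds of halt occurs. Summing over $i$ and using $\sum_i\Pr(E_i)\le\mathbb E[T]$ proves the lemma. ∎

### C.3 Proof of the lower bounds in Theorem 2

Let $G_0$ consist of a root and two leaves. The exit has probability $1/U$ and score $U$. The other leaf has score $U/(U-1)$. Both weights equal $1$, and $G_0$ has hardness $U$.

Put $D=\lfloor\sqrt{n/3}\rfloor-1$. Then $D\ge2$, $D=\Theta(\sqrt n)$ and $3(D+1)^2\le n$. Every gadget below has at most three children per node and scores at most $U$.

**Distortion at least two.** Take the comb $O$ with parameters $(D,1,1/\kappa,0)$ and score $\kappa$. Its weights are $1$, $\kappa-1$ and $\kappa$, so (1) holds. By Lemmas C.1 and C.2, $O\circ G_0$ has hardness $U\kappa^D$. Hence $Q\ge U\kappa^{D-1}$.

**A bound for every distortion.** A path with $t=\lfloor n/3\rfloor-1\ge8$ edges and score $1$ has hardness $t$. Nesting $G_0$ in it gives
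$$Q\ge Ut/2\ge4U. \tag{4}$$
This settles the case $1/2<\eta\le1$, in which $\alpha$ is bounded.

**Distortion just below two.** Let $0<\eta\le1/2$, and put $d=\min\{D,\lfloor\log_2(3/\eta)\rfloor\}\ge2$. Take the comb $O$ with parameters $(d,\frac23,\frac12,\frac\eta3)$ and score $3$.

The children of a spine node have weights $1,1,1$. The children of a decoy node have weights $2-\eta$ and $1+\eta$. All of these lie in $[1,\kappa]$. Since $\eta/3\le2^{-d}$, the comb has hardness $2^{d-1}$.

Define $G_i=O\circ G_{i-1}$, and let
$$k=\Bigl\lfloor\frac{\log(n/3)}{2\log(d+1)}\Bigr\rfloor\ge1 .$$
The gadget $G_k$ has at most $3(d+1)^{2k}\le n$ nodes. By Lemma C.1, it has hardness $U2^{(d-1)k}$. Thus $Q/U\ge2^{(d-1)k-1}$. Multiplying this by the bound $Q/U\ge4$ from (4) gives
$$\log(Q/U)\ge\tfrac12(d-1)k\log2 .$$

If $d=D$, the right side is $\Omega(\sqrt n)$. Otherwise $d-1=\Theta(L)$ and $k=\Omega(\log n/\log L)$, so it is $\Omega(\alpha\log n)$. ∎

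## Appendix D. Proofs of the extensions

**Proof of Corollary 3.** For a threshold $t$, treat every node with $f<t$ as a leaf. The truncated instance still satisfies (1). If $t\ge f^*$, it has at most $1+Kn_*$ nodes.

Start with $t_1=f([x_0])$. In phase $i$, run the sieve on the instance truncated at $t_i$, with confidence parameter $\delta2^{-i}$. If it visits a true leaf with reward at least $t_i$, return that leaf. Otherwise let $t_{i+1}$ be the largest observed value below $t_i$.

With probability at least $1-\delta$, the conclusion of Theorem 1 holds in every phase. On this event we show by induction that $t_i\ge f^*$. This holds for $i=1$. If phase $i$ returns no leaf, the path to a best leaf has a first node with value below $t_i$. That node is visited and has value at least $f^*$, so $t_{i+1}\ge f^*$.

Any returned leaf is therefore optimal. The thresholds are distinct values of nodes counted by $n_*$, so there are at most $n_*$ phases. Summing the bounds of Theorem 1 and enlarging the constant completes the proof. ∎

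**Proof of Proposition 4.** Take the tree and probabilities of the comb with parameters $(d,1,\frac12,0)$, where $d=\lfloor\sqrt n\rfloor-1$. Give it exact scores: $2$ for the children of spine nodes and $1$ for the children of decoy nodes.

Siblings always have equal scores, so their bonuses in (2) are equal and do not affect the selection. The algorithm therefore behaves exactly as it would if all scores were equal. By Lemma C.2, it needs at least $2^{d-1}$ samples to succeed with probability $1/2$. ∎
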